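# Gaussian Mixtures via Sparse Rate Reduction: What Does Compression Select?

Claude

*Autonomous unpublished manuscript*

**Abstract.** White-box transformers are derived from the sparse rate reduction, an objective meant to favor tokens drawn from a mixture of low-dimensional Gaussians on incoherent, axis-aligned subspaces. So far the mixture has been a modeling assumption. It is not evident that the objective can express such a preference, because rate reduction sees a token set only through its second moments. We prove that it does, once its expectation is taken over independent tokens. For every dimension, number of orthogonal subspaces and precision, and for all sufficiently large token counts, the normalized Gaussian mixture is the unique maximizer, up to signs, among all distributions on the sphere. A vanishing sparsity penalty aligns its subspaces with the coordinate axes. When the token count is proportional to the dimension, a distribution is nearly optimal if and only if it concentrates near the subspaces and has the spectrum of a Gaussian sample. In this regime an $\ell^1$ penalty of weight $\lambda$ gives optimal tokens of expected $\ell^1$ norm $\Theta(\lambda^{-1/5})$, independently of the dimension, so they are sparse without being collapsed.

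## 1 Introduction

### 1.1 The Problem of the Optimal Representation

Yu et al. (2023) ask how the quality of a learned representation should be measured. They propose the *sparse rate reduction* of a token set $Z=[z_1,\dots,z_n]$,

$$\mathbb E\big[R(Z)-R^c(Z\mid U)-\lambda\|Z\|_1\big],$$

and unroll its optimization into the CRATE architecture. Here $R$ is the coding rate of the tokens, and $R^c$ is the total coding rate of their projections onto $K$ subspaces. The interpretation of the network rests on a picture of the optimum. The tokens should form a Gaussian mixture on the subspaces, the subspaces should be axis-aligned, and the tokens should not collapse to a few points.

That picture is not proved there, and it faces a difficulty. Both $R$ and $R^c$ are functions of $ZZ^\top$. An equal mixture of isotropic Gaussians on orthogonal subspaces has the same covariance as one isotropic Gaussian, which is not compressed at all. This leads to our question:

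> *Among all token distributions, which ones does the sparse rate reduction prefer?*

### 1.2 Review of Earlier Work

**Rate reduction with labels.** When class memberships are given, Yu et al. (2020) and Chan et al. (2022) showed that optimal features of different classes span orthogonal subspaces. Wang et al. (2024) described the critical points of a regularized version, and Wang et al. (2026) proved local error bounds. These results optimize a deterministic matrix and obtain the grouping from the labels. The token objective has no labels.

**White-box transformers.** The denoising theorems of Yu et al. (2023) and Wang et al. (2025) assume that the tokens already follow a noisy Gaussian mixture. Hu et al. (2024) examine whether the layers optimize the objective. See Buchanan et al. (2026) for a broad account. Elsewhere the coding rate is analyzed as a constraint on the covariance, with isotropy as its optimum (Zhang et al., 2023; Bai et al., 2026). We know of no earlier characterization of the optimal token distribution.

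**Ideas we borrow.** Concavity of an expectation can be read from second differences of the integrand. This criterion appears in Dughmi et al. (2011) and in the theory of multivariate energies of Bilyk et al. (2022, 2023). We verify it by the power-series method of Schoenberg (1942). The gap in Fischer's determinant inequality is a known measure of failure to be block diagonal (compare Pham, 2001). Mourtada (2022) combined leverage scores with Jensen's inequality to show that Gaussian designs are nearly optimal for least squares. Lemma 8 adapts that idea to regularized, unwhitened covariances.

### 1.3 Contributions and Outline

The answer comes from the expectation in the objective. A finite token set has a random covariance, and its fluctuations reveal the token distribution up to signs.

- In Section 2 we show that the intended picture is false if the tokens can be chosen jointly. We then formulate the problem for independent tokens.
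- In Section 3 we solve it exactly for long token sets. The Gaussian mixture is the unique optimum (Theorem 3).
- In Section 4 we treat token counts proportional to the dimension. We characterize all near-optimal distributions (Theorem 6) and determine the sparsity of the optimal ones (Theorem 7).

Appendices A to C contain the proofs.

## 2 Rate Reduction as a Functional of the Token Distribution

**Notation.** Let $d=Kp$ with $K\ge2$, and let $n\ge 2$. A *codebook* is an orthogonal matrix $U=[U_1,\dots,U_K]$ with $U_k\in\mathbb R^{d\times p}$. Write $\Pi_k=U_kU_k^\top$, and let $\mathcal U$ be the union of the $K$ subspaces. Tokens have unit norm, as in the derivation of CRATE. The uniform law on the sphere is $\sigma$. For a law $\mu$, put $\Lambda(\mu)=\mathbb E_\mu zz^\top$, and let $\mu^\pm$ be the law of $\pm z$ with a fair random sign.

### 2.1 The Objective

For a precision $\varepsilon>0$, Yu et al. (2023) set $\alpha=d/(n\varepsilon^2)$, $\beta=p/(n\varepsilon^2)$ and

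$$R(Z)=\tfrac12\log\det(I+\alpha ZZ^\top),\qquad R^c(Z\mid U)=\tfrac12\sum_{k=1}^K\log\det(I+\beta U_k^\top ZZ^\top U_k).$$

**Proposition 1 (Jointly chosen tokens).** *Let $2^Kd$ divide $n$, and let $Z$ range over matrices with unit columns.*

*(a) $R-R^c$ is maximal exactly when $ZZ^\top=(n/d)I$. Some maximizers have $\|\Pi_kz_i\|^2=1/K$ for all $i,k$.*

*(b) For $\lambda>0$, the maximizers of $R-R^c-\lambda\|Z\|_1$ are the matrices whose columns are signed standard basis vectors, with every axis used equally often.*

An unrestricted encoder can therefore be optimal with uncompressed tokens, and it must collapse once $\lambda>0$. Some restriction is necessary. We take the tokens to be independent, which is also the setting of the denoising theorem of Yu et al. (2023). For $z_1,\dots,z_n$ i.i.d. with law $\mu$ on the sphere, define

$$J(\mu,U)=\mathbb E\big[R(Z)-R^c(Z\mid U)\big],\qquad J_\lambda(\mu,U)=J(\mu,U)-\lambda\,\mathbb E\|Z\|_1 .$$

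No other assumption is made on $\mu$. If the data tokens are i.i.d. and atomless, every $\mu$ is produced by some measurable token-wise encoder. If the features are i.i.d. only conditionally on a latent variable, the objective is the average of $J_\lambda$ over the conditional laws.

The **normalized Gaussian mixture** $\mu_U$ is the law of $U_ka/\|a\|$, where $k$ is uniform on $\{1,\dots,K\}$ and $a\sim\mathcal N(0,I_p)$ is independent of $k$.

### 2.2 Curvature of the Expected Coding Rate

Put $\tau=1/\alpha$ and $S_j=\sum_{i\le j}z_iz_i^\top$. For $t>0$ define

$$\Phi_t(\mu)=\mathbb E\log\det(I+S_n/t),\qquad G(\mu)=\Phi_\tau(\mu)-\Phi_{K\tau}(\mu).$$

Since $1/\beta=K\tau$,

$$2J(\mu,U)=G(\mu)-\Gamma(\mu,U),\qquad \Gamma(\mu,U)=2\,\mathbb E R^c(Z\mid U)-\Phi_{K\tau}(\mu).\tag{1}$$

Fischer's inequality says that the determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Hence $\Gamma\ge0$, and $\Gamma=0$ when $\mu$ is supported on $\mathcal U$.

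For $\Omega\succ0$ and a finite signed measure $\nu$ on the unit ball, define

$$\varphi_\Omega(z)=\frac{\Omega^{1/2}z}{\sqrt{1+z^\top\Omega z}},\qquad \|\nu\|_\Omega^2=\sum_{m\ge1}\frac1m\Big\|\int\varphi_\Omega(z)^{\otimes2m}\,d\nu(z)\Big\|^2,$$

where tensors carry the Frobenius norm. Write $\Omega_j=(tI+S_j)^{-1}$.

**Lemma 2.** *Let $\mu,\mu'$ be laws on the unit ball, and let $\nu=\mu'-\mu$ and $\mu_s=\mu+s\nu$. Put $V_\mu(z)=\mathbb E\log(1+z^\top\Omega_{n-1}z)$, with tokens drawn from $\mu$. Then*

$$\frac{d}{ds}\Phi_t(\mu_s)=n\int V_{\mu_s}\,d\nu,\qquad \frac{d^2}{ds^2}\Phi_t(\mu_s)=-n(n-1)\,\mathbb E\|\nu\|_{\Omega_{n-2}}^2,$$

*where the last expectation is over tokens drawn from $\mu_s$.*

Thus $\Phi_t$ is concave, and

$$\Phi_t(\mu')\le\Phi_t(\mu)+n\int V_\mu\,d(\mu'-\mu).\tag{2}$$

We record two consequences. First, $V_\sigma$ is constant on the sphere, so every law on the sphere satisfies

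$$D_t(\mu):=\Phi_t(\sigma)-\Phi_t(\mu)\ge0 .$$

Second, let $\bar\mu$ be the law of $\sum_k\xi_k\Pi_kz$, with independent fair signs $\xi_k$. The function $V_{\bar\mu}$ is invariant under these sign changes, so (2) gives $\Phi_\tau(\mu)\le\Phi_\tau(\bar\mu)$. The signs do not affect $R^c$. Therefore

$$J(\bar\mu,U)\ge J(\mu,U).\tag{3}$$

## 3 Gaussian Mixtures as the Exact Optimum

**Theorem 3.** *Fix $K\ge2$, $p\ge1$ and $\varepsilon>0$. There is $n_0$ such that the following hold for all $n\ge n_0$.*

*(a) For every codebook $U$, a law $\mu$ on the sphere maximizes $J(\cdot,U)$ if and only if $\mu^\pm=\mu_U$.*

*(b) Let $\lambda_j\downarrow0$, and let $(\mu_j,U^{(j)})$ maximize $J_{\lambda_j}$ over laws and codebooks. Every limit point $(\mu,U)$ has $\mu^\pm=\mu_U$, and each subspace of $U$ is spanned by standard basis vectors.*

The sign ambiguity is unavoidable, since the objective is even in each token. Apart from it, (a) is exact. The support, the equal weights and the rotational invariance within each subspace all follow from the objective.

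The main obstacle is that $G$ is a difference of two concave functionals. An expansion in $1/n$ controls only finitely many moments of $\mu$, whereas uniqueness concerns all of them. We compare the two curvatures on all moments at once by extending the maps $\varphi_\Omega$ to a complex ball.

**Lemma 4.** *Fix $K,p,\varepsilon$. There is $\rho>0$ such that, for all large $n$, $G$ is concave on the set $\mathcal N$ of laws on the sphere with $\|\Lambda(\mu)-I/d\|_F\le\rho$. Its second derivative along a segment in $\mathcal N$ is strictly negative unless the endpoints have the same $\mu^\pm$.*

**Remark 5 (A threshold is necessary).** Take $p=1$, $n=d=K$ and $\varepsilon^2\le1/d$. Under $\mu_U$ each axis is missed with probability at least $1/4$, so $2J(\mu_U,U)\le\frac34d\log d$. Under $\sigma$, Jensen's inequality gives
$$2J(\sigma,U)\ge d\log(d/2)+\mathbb E\log\det S_n=d\log d-O(d).$$
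For large $d$ the mixture is therefore not optimal at this token count.

## 4 Compression and Sparsity at Proportional Token Counts

In a vision transformer, $n$ and $d$ are comparable. In this section we fix $K$, $\varepsilon$ and $0<\gamma_1\le\gamma_2$, and we assume that $\gamma=n/d\in[\gamma_1,\gamma_2]$. The constants $c,C>0$ depend only on $K,\varepsilon,\gamma_1,\gamma_2$, and may change between occurrences.

### 4.1 What Rate Reduction Measures

Let $m_\mu(t)=d^{-1}\mathbb E\operatorname{tr}\Omega_n$. Let $m_*(t)$ be the positive root of

$$h_t(x)=1-\frac{1-tx}{\gamma}-\frac1{1+x}.$$

This is the Stieltjes transform of the Marchenko–Pastur law, the limiting spectrum of $ZZ^\top$ for Gaussian tokens (Marchenko and Pastur, 1967). Define

$$\mathrm{Comp}=\mathbb E_\mu\operatorname{dist}^2(z,\mathcal U),\qquad \mathrm{Spec}=\int_\tau^{K\tau}|m_\mu(t)-m_*(t)|\,dt,\qquad \delta=\frac{J(\mu_U,U)-J(\mu,U)}{n}.$$

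These are the compression error, the spectral error, and the loss per token relative to the Gaussian mixture.

**Theorem 6.** *For every law $\mu$ on the sphere and every codebook $U$,*

$$c\Big[\mathrm{Comp}+\mathrm{Spec}+\big(\mathbb E_\mu\|z\|_4^4\big)^2\Big]-\frac Cd\ \le\ \delta\ \le\ C\Big[\mathrm{Comp}^{1/2}+\mathrm{Spec}+\frac1d\Big].$$

*The $\ell^4$ norm may be taken in any fixed orthonormal basis.*

In particular, $\mu_U$ is within an additive constant of the maximum of $J$, which has order $n$. As $d\to\infty$, a sequence of laws is asymptotically optimal if and only if both Comp and Spec tend to zero. The $\ell^4$ term rules out collapse onto the vectors of any orthonormal basis.

### 4.2 How Sparse Are the Optimal Tokens?

**Theorem 7.** *Let $0<\lambda\le1$ and $p\ge\lambda^{-4/5}$. Every maximizer $(\mu,U)$ of $J_\lambda$ satisfies*

$$\mathrm{Comp}+\mathrm{Spec}\le C\lambda^{4/5},\qquad c\lambda^{-1/5}\le\mathbb E_\mu\|z\|_1\le C\lambda^{-1/5}.$$

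*If the penalty is $\lambda\|Z\|_0$ and $p\ge\lambda^{-2/3}$, every maximizer satisfies*

$$\mathrm{Comp}+\mathrm{Spec}\le C\lambda^{2/3},\qquad c\lambda^{-1/3}\le\mathbb E_\mu\|z\|_0\le C\lambda^{-1/3}.$$

A sample from $\mu_U$ has expected $\ell^1$ norm of order $\sqrt p$. A fixed penalty thus replaces it by tokens whose sparsity does not depend on the dimension, while retaining compression and the Gaussian spectrum up to a small error.

Both theorems use the following bound, whose first part requires no isotropy.

**Lemma 8.** *For every law $\mu$ on the sphere and every $t\in[\tau,K\tau]$,*

$$m_\mu(t)-m_*(t)\ge c\,D_t(\mu)/n-C/d.$$

*If $\Lambda(\mu)=I/d$, then also $m_\mu(t)-m_*(t)\le C\operatorname{Var}(q)$, where $q=z_n^\top\Omega_{n-1}z_n$.*

## 5 Conclusions and Open Directions

For independent tokens, the Gaussian mixture assumed in the design of white-box transformers is a consequence of their objective. It is the exact optimum of rate reduction for long token sets. At proportional token counts, rate reduction measures distance to the subspaces and departure from a Gaussian spectrum. Proposition 1 shows that these conclusions fail for encoders that can coordinate their tokens freely.

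Several questions remain. Our threshold $n_0$ is not explicit. We prove axis alignment of the codebook only as $\lambda\to0$ in Theorem 3, and not at the fixed $\lambda$ of Theorem 7. We consider only orthogonal codebooks. Finally, the theorems concern the objective, and do not show that the layers of CRATE reach its optimum.

## Appendix A. Technical Details for Section 2

**Proof of Proposition 1.** By Fischer's inequality,
$$2(R-R^c)\le\sum_a\log\frac{1+\alpha x_a}{1+\beta x_a},$$
where the eigenvalues $x_a$ of $ZZ^\top$ sum to $n$. The summand is strictly concave because $\alpha>\beta$. The right side is therefore maximal only at $ZZ^\top=(n/d)I$, and there the inequality is an equality.

For the example in (a), list the vectors $K^{-1/2}\sum_k\xi_kU_ke_j$ equally often, over all $j\le p$ and $\xi\in\{\pm1\}^K$.

For (b), a unit vector has $\|z\|_1\ge1$, with equality only for signed standard basis vectors. The stated matrices are exactly those that optimize both terms. ∎

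**Proof of Lemma 2.** The function $\Phi_t(\mu_s)$ integrates a symmetric function against $\mu_s^{\otimes n}$. Its first and second derivatives replace one or two factors by $\nu$, with multiplicities $n$ and $n(n-1)$. We have

$$\det(\Omega^{-1}+zz^\top)=\det(\Omega^{-1})(1+z^\top\Omega z),$$

$$\det(\Omega^{-1}+zz^\top+z'z'^\top)=\det(\Omega^{-1})(1+z^\top\Omega z)(1+z'^\top\Omega z')\big(1-\langle\varphi_\Omega(z),\varphi_\Omega(z')\rangle^2\big).$$

Since $\nu$ has total mass zero, the first identity gives the first derivative. In the logarithm of the second identity, only the last factor survives integration against $\nu\otimes\nu$. Now expand $\log(1-x^2)=-\sum_mx^{2m}/m$. The series converges uniformly because $\|\varphi_\Omega(z)\|^2\le1/(1+t)$. ∎

## Appendix B. Technical Details for Section 3

Here $K,p,\varepsilon$ are fixed. Put $t_1=\varepsilon^2/d$ and $t_2=Kt_1$, so that $\tau=nt_1$. Call a matrix $X\succeq0$ *admissible* if $\operatorname{tr}X\le1$, and write

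$$A=(t_1I+X)^{-1},\quad B=(t_2I+X)^{-1},\quad a=(t_1+1/d)^{-1},\quad b=(t_2+1/d)^{-1}<a.$$

For $X=S_j/n$, the matrices $\Omega_j$ at $t=\tau$ and $t=K\tau$ are $A/n$ and $B/n$. For every law on the sphere and every $j\le n$,

$$\mathbb E\big\|S_j/n-(j/n)\Lambda(\mu)\big\|_F^2\le1/n.\tag{4}$$

### B.1 Proof of Theorem 3

Maximizers exist by weak compactness. By rotation, we may fix $U$ in part (a).

**Maximizers are nearly isotropic.** Let $g(X)=\log\det(I+X/t_1)-\log\det(I+X/t_2)$. This function is Lipschitz on admissible matrices. Among those of trace one it is uniquely maximized at $I/d$, by the concavity used in Proposition 1. By (4), $G(\mu)=g(\Lambda(\mu))+O(n^{-1/2})$ uniformly in $\mu$. For a maximizer $\mu$, equation (1) gives

$$G(\mu)\ge2J(\mu,U)\ge2J(\mu_U,U)=G(\mu_U)=g(I/d)-O(n^{-1/2}).$$

Hence $\Lambda(\mu)\to I/d$ as $n\to\infty$, uniformly over maximizers.

**Maximizers are supported on $\mathcal U$.** By (3), $\bar\mu$ is a maximizer whenever $\mu$ is, and it gives the same mass to $\mathcal U$. So assume that $\mu=\bar\mu$. Take $X=S_{n-1}/n$ and $B_k=(t_2I+U_k^\top XU_k)^{-1}$. The first variation of $2J$ at $\mu$ is $nW$, where

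$$W(z)=\mathbb E\Big[\log\Big(1+\frac{z^\top Az}{n}\Big)-\sum_k\log\Big(1+\frac{z^\top U_kB_kU_k^\top z}{n}\Big)\Big].$$

By optimality, the continuous function $W$ attains its maximum over the sphere at every point of the support of $\mu$.

Fix unit vectors $v_1,\dots,v_K\in\mathbb R^p$. For $x$ in the probability simplex, let

$$f(x)=W\Big(\sum_k\xi_k\sqrt{x_k}\,U_kv_k\Big).$$

This does not depend on the signs $\xi$, because $\mu=\bar\mu$. Put $a_{kl}=v_k^\top U_k^\top AU_lv_l$ and $b_k=v_k^\top B_kv_k$. Averaging over $\xi$ and expanding the logarithms gives

$$f(x)=\frac1n\sum_kx_k\,\mathbb E(a_{kk}-b_k)+\frac1{2n^2}\mathbb E\Big[\sum_kb_k^2x_k^2-\Big(\sum_ka_{kk}x_k\Big)^2-2\sum_{k\ne l}a_{kl}^2x_kx_l\Big]+r_n(x).$$

After the average over $\xi$, the term of order $j$ is $n^{-j}$ times a polynomial of degree $j$ in $x$. The absolute values of its coefficients sum to at most $2(K^2/t_1)^j$. The Hessian of $r_n$ is therefore $O(n^{-3})$ on the simplex.

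By (4) and the previous step, $a_{kl}\to a\mathbf 1_{k=l}$ and $b_k\to b$ in $L^2$. The convergence is uniform over the $v_k$ and over maximizers. Thus, uniformly,

$$n^2\nabla^2f\to b^2I-a^2\mathbf 1\mathbf 1^\top .$$

The limit is positive definite on vectors whose entries sum to zero. For large $n$, every such $f$ is strictly convex on the simplex and can be maximal only at a vertex. Every unit vector has the form $\sum_k\sqrt{x_k}U_kv_k$, so the support of $\mu$ lies in $\mathcal U$.

**Maximizers are Gaussian mixtures.** Let $\mu$ be a maximizer, with $n$ large. The segment from $\mu_U$ to $\mu$ lies in $\mathcal N$. It consists of laws supported on $\mathcal U$, so $2J=G$ along it.

The orthogonal maps that permute the $K$ subspaces preserve $\mu_U$ and act transitively on the unit vectors of $\mathcal U$. The first variation of $G$ at $\mu_U$ is therefore constant on those vectors, and the derivative along the segment vanishes at $\mu_U$. By Lemma 4, $G(\mu)<G(\mu_U)$ unless $\mu^\pm=\mu_U$. Conversely, all laws with $\mu^\pm=\mu_U$ have the same value of $J$. This proves (a).

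**Axis alignment.** The value $J^*=J(\mu_U,U)$ does not depend on $U$. Comparing $(\mu_j,U^{(j)})$ with $(\mu_{U'},U')$ for any codebook $U'$ gives

$$0\le J^*-J(\mu_j,U^{(j)})\le n\lambda_j\big(\mathbb E_{\mu_{U'}}\|z\|_1-\mathbb E_{\mu_j}\|z\|_1\big).$$

So a limit point maximizes $J$, has $\mu^\pm=\mu_U$, and minimizes $\mathbb E_{\mu_U}\|z\|_1$ over codebooks. This expectation is a positive constant times $\sum_{i\le d}\sum_k\|\Pi_ke_i\|$. Since $\sum_k\|\Pi_ke_i\|^2=1$, each inner sum is at least one, with equality exactly when $e_i$ lies in one subspace. Coordinate codebooks attain equality for all $i$, which proves (b). ∎

### B.2 Proof of Lemma 4

Let $\nu$ be a finite signed measure on the sphere. By Lemma 2, we must compare $\mathbb E\|\nu\|_{B/n}^2$ with $\mathbb E\|\nu\|_{A/n}^2$ for $X=S_{n-2}/n$. Constants below depend only on $K,p,\varepsilon$.

**A space of holomorphic functions.** Let $\mathcal H$ consist of the series $F(w)=\sum_{m\ge1}\langle F_m,w^{\otimes2m}\rangle$ with real symmetric tensors $F_m$ and finite norm $\|F\|^2=\sum_mm\|F_m\|^2$. The pairing is extended bilinearly to $w\in\mathbb C^d$. By duality,

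$$\|\nu\|_\Omega=\sup_{\|F\|\le1}\Big|\int F\circ\varphi_\Omega\,d\nu\Big|.\tag{5}$$

We need two facts.

**(H1)** On a complex ball of radius less than one, the functions with $\|F\|\le1$ are uniformly bounded and uniformly Lipschitz, and their series converge uniformly in $F$ and $w$. This follows from $|\langle F_m,w^{\otimes2m}\rangle|\le\|w\|^{2m}$ and Cauchy's estimates.

**(H2)** Let $r>1$. Suppose $F$ is even, bounded and holomorphic on $\{\|w\|<r\}$, is real at real points, and vanishes at $0$. Then $\|F\|\le M_r\sup|F|$.

To see (H2), note that the homogeneous part of degree $j$ is at most $r^{-j}\sup|F|$ on the complex unit sphere, by Cauchy's estimate. Its squared tensor norm is $\binom{j+d-1}{d-1}$ times its mean square on that sphere, as one checks on monomials. The resulting series converges.

**A change of variables.** For a parameter $h>0$, put $N=I-hA^{-1}$ and $T=(1+h/n)A^{-1}B$. Define

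$$u(w)=\frac{\sqrt{1+h/n}\;A^{-1/2}w}{\sqrt{1-w^\top Nw}},\qquad \Psi(w)=\frac{T^{1/2}w}{\sqrt{1-w^\top(N-T)w}}.$$

Since $A$ and $B$ commute,

$$1+u^\top Bu=\frac{1-w^\top(N-T)w}{1-w^\top Nw},\qquad \Psi^{\otimes2}=\frac{(B^{1/2}u)^{\otimes2}}{1+u^\top Bu}.\tag{6}$$

Let $z$ be a real unit vector and $w=\varphi_{A/n}(z)$. Then $w^\top A^{-1}w=(1-\|w\|^2)/n$, so $1-w^\top Nw=(1+h/n)(1-\|w\|^2)$. It follows that, for every choice of $h$,

$$u(\varphi_{A/n}(z))=z/\sqrt n,\qquad \Psi(\varphi_{A/n}(z))=\varphi_{B/n}(z).\tag{7}$$

The freedom in $h$ comes from the constraint $\|z\|=1$. We use two different values.

**Nearly scalar $X$.** Take $h=a-b$ and $1<r<\sqrt{a/b}$. As $X\to I/d$ and $n\to\infty$, both $N$ and $T$ tend to $(b/a)I$. Hence $\Psi(w)\to\sqrt{b/a}\,w$ uniformly on $\|w\|\le r$.

For $\|F\|\le1$, the function $F(\sqrt{b/a}\,\cdot)$ has norm at most $b/a$. By (H1) and (H2), its distance in $\mathcal H$ from $F\circ\Psi$ tends to zero uniformly in $F$. By (5) and (7), there are $\theta<1$ and $\rho>0$ such that, for large $n$,

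$$\|\nu\|_{B/n}\le\theta\|\nu\|_{A/n}\quad\text{whenever }\|X-I/d\|_F\le3\rho.\tag{8}$$

**Arbitrary $X$.** We claim that there is $M$, independent of $n$, such that any two admissible matrices $X,X'$ satisfy

$$\|\nu\|_{B/n}\le\tfrac12\|\nu\|_{A/n}+M\|\nu\|_{A'/n},\qquad A'=(t_1I+X')^{-1}.\tag{9}$$

We have $A^{-1}B\preceq\frac{t_1+1}{t_2+1}I$ and $t_1I\preceq A^{-1}\preceq(t_1+1)I$. So a sufficiently small fixed $h$ gives

$$0\preceq T\preceq N\preceq(1-ht_1)I$$

for all admissible $X$ and all $n$. Choose $r>1$ with $\kappa=r^2(1-ht_1)<1$.

A real positive semidefinite matrix $E$ satisfies $|w^\top Ew|\le w^\dagger Ew$, where $\dagger$ denotes the conjugate transpose. Thus, for $\|w\|\le r$, both $1-w^\top Nw$ and $1-w^\top(N-T)w$ lie in the disc $|\zeta-1|\le\kappa$. The maps $u$ and $\Psi$ are holomorphic there, $u$ is uniformly bounded, and

$$\|\Psi(w)\|^2\le\frac{w^\dagger Tw}{1-w^\dagger Nw+w^\dagger Tw}\le w^\dagger Nw\le\kappa .$$

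By (6), $1+u^\top Bu$ lies in the compact set

$$\Big\{\zeta:\ \tfrac{1-\kappa}{1+\kappa}\le|\zeta|\le\tfrac{1+\kappa}{1-\kappa},\ \ |\arg\zeta|\le2\arcsin\kappa\Big\}.$$

This set omits $0$ and has connected complement. By Runge's theorem, $1/\zeta$ is a uniform limit of polynomials $Q$ on it. Since the set is invariant under conjugation, we may take $Q$ to have real coefficients. For $\|F\|\le1$, define

$$\mathcal P(y)=\sum_{m=1}^{m_0}\langle F_m,(B^{1/2}y)^{\otimes2m}\rangle\,Q(1+y^\top By)^m .$$

Using (H1) and (6), choose first $m_0$ and then $Q$, independently of $F,X,n$, so that

$$|F\circ\Psi-\mathcal P\circ u|\le\frac1{2M_r}\quad\text{on }\|w\|\le r.$$

Then (H2) gives $\|F\circ\Psi-\mathcal P\circ u\|\le1/2$.

The polynomial $\mathcal P$ is even, vanishes at $0$, and has uniformly bounded degree and coefficients. If $u'$ is the map built from $X'$, (H2) therefore gives $\|\mathcal P\circ u'\|\le M$. By (7), on the sphere,

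$$F\circ\varphi_{B/n}=(F\circ\Psi-\mathcal P\circ u)\circ\varphi_{A/n}+(\mathcal P\circ u')\circ\varphi_{A'/n}.$$

Integrating against $\nu$ and applying (5) proves (9).

**Averaging.** Let the tokens have any law in $\mathcal N$, and let $n\ge2/\rho$. By (4), the condition in (8) fails with probability at most $1/(n\rho^2)$. On that event, square (9) and take the infimum over $X'$. This infimum of $\|\nu\|^2_{A'/n}$ is at most $\mathbb E\|\nu\|_{A/n}^2$. Thus

$$\mathbb E\|\nu\|_{B/n}^2\le\Big(\max\{\theta^2,\tfrac12\}+\frac{2M^2}{n\rho^2}\Big)\mathbb E\|\nu\|_{A/n}^2 .$$

The factor is less than one for large $n$, so $G$ is concave on $\mathcal N$.

For strictness, suppose that $\|\nu\|_{A/n}=0$ for some admissible $X$. By (H2), (5) and (7), $\nu$ annihilates every even polynomial that vanishes at $0$. These include $\|z\|^2$, and are dense among even continuous functions on the sphere. Hence the even part of $\nu$ is zero. ∎

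## Appendix C. Technical Details for Section 4

All $t\in[\tau,K\tau]$ are bounded above and below by constants, since $\tau=\gamma\varepsilon^2$. We use two auxiliary lemmas, proved in Section C.3.

**Lemma 9.** *There is a constant $L\ge1$ with the following property. For any law $\mu$ on the sphere, let $P$ be the spectral projection of $\Lambda(\mu)$ onto eigenvalues greater than $L/d$. Then $\mathbb E_\mu\|Pz\|^2\le CD_t(\mu)/n$ for all $t\in[\tau,K\tau]$.*

Take the coordinate codebook and an integer $1\le s\le p$. Define $\mu^{(s)}$ by choosing a subspace uniformly, choosing $s$ of its coordinates uniformly, and filling them with independent entries $\pm s^{-1/2}$. Both $\mu_U$ and $\mu^{(s)}$ are isotropic and supported on $\mathcal U$.

**Lemma 10.** *Under $\mu_U$, $\operatorname{Var}(q)\le C/d$. Under $\mu^{(s)}$, $\operatorname{Var}(q)\le C(s^{-2}+d^{-1})$.*

### C.1 Proof of Theorem 6

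Since $\partial_t\Phi_t=d\,(m_\mu(t)-1/t)$, equation (1) gives

$$G_*-2J(\mu,U)=d\int_\tau^{K\tau}(m_\mu-m_*)\,dt+\Gamma(\mu,U),\qquad G_*=d\int_\tau^{K\tau}\Big(\frac1t-m_*\Big)dt.\tag{10}$$

By Lemma 8, the first expression in (10) is always at least $-C$. By Lemmas 8 and 10, it is at most $C$ for $\mu=\mu_U$. For general $\mu$ it therefore differs from $2n\delta$ by at most $C$.

**The upper bound.** Replace each token by its nearest point in $\mathcal U$, obtaining $Z'$. Fischer's inequality is an equality at $Z'$.

The function $x\mapsto\log(1+x^2/(K\tau))$ is Lipschitz. By Mirsky's inequality, the ordered singular values of two matrices differ in Euclidean norm by at most their Frobenius distance. So each of the $K+1$ log-determinants in $\Gamma$ changes by at most $C\sqrt n\|Z-Z'\|_F$. Hence $\Gamma\le Cn\,\mathrm{Comp}^{1/2}$, and (10) gives the upper bound.

**Setting up the lower bound.** Put $\eta=\delta+C_1/d$, where the constant $C_1$ is large enough that $\eta\ge1/d$ for every $\mu$. Lemma 8 and (10) give

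$$\mathrm{Spec}+\frac\Gamma n+\frac1n\int_\tau^{K\tau}D_t(\mu)\,dt\le C\eta.\tag{11}$$

Choose $t\in[\tau,K\tau]$ with $D_t(\mu)\le Cn\eta$. By Lemma 9,

$$\mathbb E\|Pz\|^2\le C\eta.\tag{12}$$

Write $P^\perp=I-P$. It remains to bound Comp and $(\mathbb E\|z\|_4^4)^2$ by $C\eta$.

**Compression.** Replacing $\mu$ by $\bar\mu$ preserves Comp and, by (3), does not increase $\eta$. For this step we may therefore assume that $\mu=\bar\mu$, and use (11) and (12) for this law. Then $P$ commutes with every $\Pi_k$. Put

$$M_j=K\tau I+\sum_k\Pi_kS_j\Pi_k,\qquad Y=M_n^{-1/2}\Big(\sum_{k\ne l}\Pi_kS_n\Pi_l\Big)M_n^{-1/2}.$$

We have $\Gamma=-\mathbb E\log\det(I+Y)$ and $\operatorname{tr}Y=0$. Since $0\preceq S_n\preceq K\sum_k\Pi_kS_n\Pi_k$, the eigenvalues of $Y$ lie in $(-1,K-1]$. On this interval $x-\log(1+x)\ge x^2/(2K)$. Thus $\Gamma\ge\mathbb E\|Y\|_F^2/(2K)$.

Change the block signs of the tokens independently. This preserves their joint law and leaves $M_n$ unchanged. Averaging over the signs removes the cross terms between different tokens, so

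$$\mathbb E\|Y\|_F^2=n\sum_{k\ne l}\mathbb E\,\ell_k\ell_l,\qquad \ell_k=y_k^\top M_n^{-1}y_k,\qquad y_k=\Pi_kz_n.$$

By the Sherman–Morrison formula, $\ell_k=q_k/(1+q_k)$, where $q_k=y_k^\top M_{n-1}^{-1}y_k\le1/(K\tau)$. Put $v_k=P^\perp y_k$. By Cauchy–Schwarz,

$$\|v_k\|^4=\langle v_k,y_k\rangle^2\le q_k\big(K\tau\|v_k\|^2+v_k^\top S_{n-1}v_k\big).$$

Conditionally on $z_n$, the mean of $v_k^\top S_{n-1}v_k$ is at most $\gamma L\|v_k\|^2$. By Markov's inequality, $\ell_k\ge c\|v_k\|^2$ with conditional probability at least $3/4$. Any two of these events hold together with probability at least $1/2$. Therefore

$$\Gamma\ge cn\,\mathbb E\sum_{k\ne l}\|v_k\|^2\|v_l\|^2 .$$

Finally, $\sum_k(\|y_k\|^2-\|v_k\|^2)=\|Pz_n\|^2$, so

$$\sum_{k\ne l}\|v_k\|^2\|v_l\|^2\ge1-\sum_k\|y_k\|^4-2\|Pz_n\|^2\ge\operatorname{dist}^2(z_n,\mathcal U)-2\|Pz_n\|^2.$$

The last step uses $\operatorname{dist}^2(z_n,\mathcal U)=1-\max_k\|y_k\|^2$. Now (11) and (12) give $\mathrm{Comp}\le C\eta$.

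**Absence of collapse.** Return to the original $\mu$, and let $(e_i)$ be any orthonormal basis. Put $\nu=\mu-\sigma$. The derivative of $\Phi_t$ at $\sigma$ in the direction $\nu$ vanishes. By Lemma 2,

$$D_t(\mu)=n(n-1)\int_0^1(1-s)\,\mathbb E\|\nu\|_\Omega^2\,ds,\tag{13}$$

where $\Omega=\Omega_{n-2}$ is formed from tokens with law $\sigma+s\nu$.

Let $H=P^\perp\Omega^{-1}P^\perp$. The projected tokens have norm at most one and second moment at most $(L/d)I$. Consequently,

$$\mathbb E(P^\perp S_{n-2}P^\perp)^2\preceq(\gamma L+\gamma^2L^2)I,$$

and $\mathbb E\|He_i\|^2\le L'$ for a constant $L'$. Call $i$ *good* if $\|He_i\|^2\le2L'$. Each index is good with probability at least $1/2$. The tensor

$$\mathcal T=\sum_{i\text{ good}}(\Omega^{-1/2}P^\perp e_i)^{\otimes4}$$

satisfies $\|\mathcal T\|^2=\sum_{i,j\text{ good}}H_{ij}^4\le4L'^2d$, and

$$\langle\mathcal T,\varphi_\Omega(z)^{\otimes4}\rangle=\sum_{i\text{ good}}\frac{\langle e_i,P^\perp z\rangle^4}{(1+z^\top\Omega z)^2}.$$

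The denominator lies between $1$ and $(1+1/t)^2$. The integral of this expression against $\sigma$ is at most $3/d$. Integrate against $\nu$, average over $\Omega$, and use the term $m=2$ in $\|\nu\|_\Omega^2$. This gives

$$c\,\mathbb E_\mu\|P^\perp z\|_4^4-3/d\le C\sqrt d\,\big(\mathbb E\|\nu\|_\Omega^2\big)^{1/2}$$

for every $s$. By (13) and the choice of $t$, it follows that $\mathbb E_\mu\|P^\perp z\|_4^4\le C(\sqrt\eta+1/d)$.

We also have $\|z\|_4^4\le8\|P^\perp z\|_4^4+8\|Pz\|^2$. Together with (12), $\eta\ge1/d$ and $\|z\|_4\le1$, this yields $(\mathbb E\|z\|_4^4)^2\le C\eta$. ∎

### C.2 Proof of Theorem 7

Maximizers exist because both penalties are lower semicontinuous. Maximizing $J_\lambda$ amounts to minimizing $\delta+\lambda\mathbb E\|z\|_1$. By (10) and Lemmas 8 and 10, the law $\mu^{(s)}$ has $\delta\le C(s^{-2}+d^{-1})$. Its tokens have $\ell^1$ norm $\sqrt s$.

Take $s=\lceil\lambda^{-2/5}\rceil\le p$. Since $1/d\le\lambda^{4/5}$, every maximizer satisfies

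$$\eta+\lambda\mathbb E\|z\|_1\le C\lambda^{4/5}.$$

Theorem 6 now gives the upper bounds, as well as $\mathbb E\|z\|_4^4\le C\lambda^{2/5}$. For a unit vector, Hölder's inequality gives $\|z\|_4^4\ge\|z\|_1^{-2}$. By Jensen's inequality, $(\mathbb E\|z\|_1)^{-2}\le C\lambda^{2/5}$, which is the lower bound.

For the $\ell^0$ penalty, take $s=\lceil\lambda^{-1/3}\rceil$. The same comparison gives $\eta+\lambda\mathbb E\|z\|_0\le C\lambda^{2/3}$. Conclude in the same way, using $\|z\|_4^4\ge1/\|z\|_0$. ∎

### C.3 Auxiliary Lemmas

**Proof of Lemma 8.** Write $m=m_\mu(t)$ and $m'=d^{-1}\mathbb E\operatorname{tr}\Omega_{n-1}$. By the Sherman–Morrison formula, $0\le m'-m\le1/(td)$. The same formula and exchangeability give

$$d(1-tm)=\mathbb E\operatorname{tr}(S_n\Omega_n)=n\,\mathbb E\frac q{1+q}.$$

Equivalently,

$$h_t(m)=\mathbb E\frac1{1+q}-\frac1{1+m}.\tag{14}$$

Apply (2) with $\mu'=\sigma$, and then Jensen's inequality:

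$$\mathbb E\log(1+q)=\int V_\mu\,d\mu\le\int V_\mu\,d\sigma-\frac{D_t(\mu)}n\le\log(1+m')-\frac{D_t(\mu)}n .$$

A second use of Jensen's inequality gives

$$\mathbb E\frac1{1+q}\ge e^{-\mathbb E\log(1+q)}\ge\frac{1+D_t(\mu)/n}{1+m'}.$$

Since $m'\le1/t$, (14) implies $h_t(m)\ge cD_t(\mu)/n-C/d$. The derivative of $h_t$ lies between $t/\gamma$ and $1+t/\gamma$ on $[0,\infty)$. The mean value theorem proves the first claim.

If $\mu$ is isotropic, then $\mathbb Eq=m'\ge m$. The second derivative of $1/(1+x)$ is at most $2$ on $[0,\infty)$. Taylor's theorem and (14) give $h_t(m)\le\operatorname{Var}(q)$, which proves the second claim. ∎

**Proof of Lemma 9.** Put $\omega=\mathbb E\|Pz\|^2$, and let $\mu'$ be the law of $P^\perp z$. By rotational invariance, $V_\sigma(z)=v(\|z\|^2)$, where $v(x)=\mathbb E_\sigma\log(1+xq)$ is concave. Under $\sigma$ we have $q\le1/t$, and Jensen's inequality gives $\mathbb Eq\ge1/(t+\gamma)$. Hence $v'(1)=\mathbb E[q/(1+q)]\ge c_0$ for a constant $c_0>0$. By (2),

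$$\Phi_t(\mu')\le\Phi_t(\sigma)-c_0n\omega .$$

Let $x_j$ be the eigenvalues of $\Lambda(\mu)$ that exceed $L/d$, so that $\sum_jx_j=\omega$. Fischer's inequality and the concavity of $\log\det$ give

$$\Phi_t(\mu)-\Phi_t(\mu')\le\sum_j\log(1+nx_j/t)\le n\omega\,\frac{\log(1+\gamma L/t)}{\gamma L}.$$

Choose $L$ so that the last fraction is at most $c_0/2$ for all allowed $\gamma$ and $t$. Then $D_t(\mu)\ge c_0n\omega/2$. ∎

**Proof of Lemma 10.** We use the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1). If $f$ is a function of independent variables and $f_i$ does not depend on the $i$th one, then $\operatorname{Var}f\le\sum_i\mathbb E(f-f_i)^2$.

Under either law, $\Omega=\Omega_{n-1}$ is block diagonal, with blocks $\Omega^{(k)}$. Given $\Omega$ and the subspace $k$ of $z_n$, the mean of $q$ is $p^{-1}\operatorname{tr}\Omega^{(k)}$. The expectation of this trace does not depend on $k$, and deleting one token changes the trace by at most $1/t$. So the conditional mean has variance at most $n/(pt)^2\le C/d$. It remains to bound the expected conditional variance.

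Under $\mu_U$, the fourth moments of a uniform unit vector bound the conditional variance by $2\|\Omega^{(k)}\|_F^2/p^2\le2/(pt^2)$.

Under $\mu^{(s)}$, let $\mathcal I$ be the support of $z_n$. Then

$$q=\frac1s\sum_{i\in\mathcal I}\Omega_{ii}+\frac1s\sum_{i\ne j\in\mathcal I}\xi_i\xi_j\Omega_{ij}.$$

The second sum has mean zero over the signs and is uncorrelated with the first. Its conditional variance is at most $2\|\Omega^{(k)}\|_F^2/p^2\le2/(pt^2)$.

The first sum is a sample mean without replacement, and all the $\Omega_{ii}$ have the same expectation. Its expected conditional variance is therefore at most $(sd)^{-1}\sum_{i\le d}\operatorname{Var}(\Omega_{ii})$.

Delete one token $z$, and let $\Omega'$ be the resulting inverse, which is independent of $z$. The deletion changes $\Omega_{ii}$ by at most $(\Omega'z)_i^2$. Put $X_i=\sum_j(\Omega'_{ij})^2z_j^2$. Averaging over the signs of $z$ bounds the mean of $(\Omega'z)_i^4$ by $3X_i^2$. Moreover, $X_i\le1/(st^2)$ and $\sum_iX_i\le1/t^2$. Efron–Stein now gives

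$$\sum_i\operatorname{Var}(\Omega_{ii})\le\frac{3n}{st^4}.$$

The first sum thus contributes at most $C/s^2$. ∎
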